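# Estimating Heterogeneous Treatment Effects: A One-Sided Proof of the Mutual Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection bias is a main obstacle to estimating heterogeneous treatment effects (HTE) from observational data. Guo et al. (2023) bounded the estimation error, on general treatment spaces, by the factual error and the mutual information between covariates and treatment. Their proof passes through the $L^1$ distance and cites Pinsker's inequality with its optimal constant. We show that both steps can be removed. A squared error is nonnegative, so only under-sampled covariate–treatment pairs need to be controlled, and for those pairs the inequality $\log s\le s-1$ suffices. This gives a self-contained proof of a few lines, with the same hypotheses and constants. Changing its last step gives a bound for unbounded outcomes, or a bound linear in the mutual information.

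## 1. Introduction

Decisions in medicine and public policy depend on how the effect of an intervention varies between individuals. Observational data reveal this only indirectly. Each individual is seen under one treatment, and the choice of that treatment depends on the individual's covariates. A predictor can therefore fit the data well and still be poor on covariate–treatment pairs that seldom occur.

For binary treatments, Shalit et al. (2017) quantified this selection bias by an integral probability metric. Guo et al. (2023, Theorem 3.2) reached general treatment spaces by using mutual information. In the notation of Section 2, their theorem reads

$$
\epsilon_{\rm PEHE}[f]\le\frac1{\pi(1-\pi)}\Big(4B^2\sqrt{2\,{\rm MI}(\mathbf X;T)}+\epsilon_{\rm F}[f]\Big).\tag{1}
$$

Their proof has three steps. It bounds the left side using the squared error under independent treatment assignment. It then compares that error with the factual error through the $L^1$ distance between two distributions. Finally, it cites Pinsker's inequality.

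The first step is simple algebra, and the analytic work is inside the citation. That work is made necessary by the second step, which takes an absolute value and so charges for over-sampled pairs as well as under-sampled ones. After this loss, the constant in (1) requires the optimal form of Pinsker's inequality.

We keep the first step and never take the absolute value. Our contributions are the following.

- We prove (1) at full strength from the definition of mutual information. The proof uses one algebraic identity, $\log s\le s-1$, and $\mathbb E\sqrt Z\le\sqrt{\mathbb EZ}$. It invokes no theorem of information theory.
- We obtain from the same argument a version for unbounded outcomes and a version without the square root.

The scalar estimate we use is classical (Section 5). What we add is the observation that it replaces the last two steps of the original proof with no loss in (1).

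## 2. Preliminaries

We use the potential outcomes setting of Guo et al. (2023). A unit has covariates $\mathbf X\in\mathcal X$, a treatment $T\in\mathcal T$, and potential outcomes $Y_t\in\mathcal Y\subset\mathbb R$ for $t\in\mathcal T$. The treatment space is arbitrary, with a distinguished control treatment $0$. We write $\mu_{\mathbf X,T}$ for the joint law of $(\mathbf X,T)$ and

$$\nu=\mu_{\mathbf X}\otimes\mu_T$$

for the product of its marginals. All functions, and the set $\{0\}$, are measurable. Logarithms are natural, and $0\log0=0$.

**Definition 2.1.** The *response surface* is $m(\mathbf x,t)=\mathbb E[Y_t\mid\mathbf X=\mathbf x]$, and the *HTE* is $m(\mathbf x,t)-m(\mathbf x,0)$. A *predictor* is a function $f:\mathcal X\times\mathcal T\to\mathcal Y$. It estimates the HTE by $f(\mathbf x,t)-f(\mathbf x,0)$, and its *residual* is $\Delta=f-m$.

**Definition 2.2.** The *generalized precision in estimation of heterogeneous effect (PEHE)* and the *factual error* of $f$ are

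$$
\epsilon_{\rm PEHE}[f]=\mathbb E_{\mu_{T\mid T\ne0}}\mathbb E_{\mu_{\mathbf X}}\big[(\Delta(\mathbf X,T)-\Delta(\mathbf X,0))^2\big],
\qquad
\epsilon_{\rm F}[f]=\mathbb E_{\mu_{\mathbf X,T}}[\Delta^2].
$$

*Remark 2.3.* Guo et al. also assume strong ignorability, which makes $m$ identifiable from observations. The inequality itself does not need this assumption, in their proof or in ours.

## 3. Mutual Information Bounds from a One-Sided Estimate

We first write the mutual information as the mean of a nonnegative function, then state the main theorem and two variants.

**Definition 3.1.** If $\mu_{\mathbf X,T}$ has a density $r$ with respect to $\nu$, the *mutual information* is ${\rm MI}(\mathbf X;T)=\mathbb E_\nu[r\log r]$. Otherwise it is $+\infty$.

When $r$ exists, $\mathbb E_\nu[r]=1$, and so

$$
{\rm MI}(\mathbf X;T)=\mathbb E_\nu[h(r)],\qquad h(u)=u\log u-u+1=\int_1^u\log s\,{\rm d}s\ \ge0.\tag{2}
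$$

**Theorem 3.2** (Mutual Information Bound; Guo et al., 2023)**.** *Let $\pi=\mathbb P[T\ne0]\in(0,1)$, and let $\mathcal Y\subset[-B,B]$ with $B>0$. Then every predictor $f$ satisfies (1).*

*Proof.* See Appendix A.1. □

*Remark 3.3.* The whole proof is the chain

$$
\pi(1-\pi)\,\epsilon_{\rm PEHE}[f]-\epsilon_{\rm F}[f]
\le\mathbb E_\nu[\Delta^2(1-r)]
\le4B^2\,\mathbb E_\nu\sqrt{2h(r)}
\le4B^2\sqrt{2\,{\rm MI}(\mathbf X;T)}.
$$

The middle inequality holds at every point $(\mathbf x,t)$. The factor $1-r$ is the fraction by which that pair is under-sampled relative to a randomized trial, and it is at most $\sqrt{2h(r)}$.

Because the comparison is pointwise, we need not replace $\Delta^2$ by its maximum. Keeping it gives the next two bounds, neither of which is needed for Theorem 3.2.

**Proposition 3.4** (Bound for Unbounded Outcomes)**.** *Let $0<\pi<1$, and allow $\mathcal Y=\mathbb R$. If $\mathbb E_\nu[\Delta^4]$ and ${\rm MI}(\mathbf X;T)$ are finite, then*

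$$
\epsilon_{\rm PEHE}[f]\le\frac1{\pi(1-\pi)}\Big(\sqrt{2\,\mathbb E_\nu[\Delta^4]\,{\rm MI}(\mathbf X;T)}+\epsilon_{\rm F}[f]\Big).
$$

**Proposition 3.5** (Linear Bound)**.** *Under the hypotheses of Theorem 3.2, for every $\alpha>2B^2$,*

$$
\epsilon_{\rm PEHE}[f]\le\frac{\epsilon_{\rm F}[f]+\alpha\,{\rm MI}(\mathbf X;T)}{\pi(1-\pi)\,(1-2B^2/\alpha)}.
$$

*Proofs.* See Appendix A.2. □

*Remark 3.6.* The training objective of Guo et al. omits the square root for ease of computation. Proposition 3.5 shows that an expression of this linear form is itself an upper bound, up to a constant factor.

## 4. Comparison of Proofs

**Baselines.** To compare complete arguments, we supply the proof of Guo et al. with each of three standard proofs of Pinsker's inequality, $\mathbb E_\nu|1-r|\le\sqrt{2\,\mathbb E_\nu[h(r)]}$. All the arguments share the same algebraic first step.

*Table 1. What each proof of (1) needs after the first step.*

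| Route | Remaining ingredients |
|---|---|
| Pinsker by reduction to two points (Cover & Thomas, 2006, Lemma 11.6.1) | $L^1$ bound; data processing inequality; a calculus inequality for two Bernoulli laws |
| Pinsker by duality (Boucheron et al., 2013, Theorem 4.19) | $L^1$ bound; variational formula for relative entropy; Hoeffding's lemma; optimization of a parameter |
| Pinsker by a pointwise estimate (Tsybakov, 2009, Lemma 2.5) | $L^1$ bound; $(1-u)^2\le\frac{2u+4}{3}h(u)$ for all $u\ge0$; weighted Cauchy–Schwarz |
| **This paper** | $\log s\le s-1$, integrated once; $\mathbb E\sqrt Z\le\sqrt{\mathbb EZ}$ |

**Analysis.** The third baseline is the shortest and the closest to ours. It needs the weight $(2u+4)/3$ because the plain estimate $(1-u)^2\le2h(u)$ fails for every $u>1$. The weight has to be found by matching the two sides to third order at $u=1$, and the resulting inequality must then be verified on the whole half-line.

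In our proof the range $u>1$ needs no work, since $1-u$ is negative there. On the remaining range, the plain estimate is the integral of a tangent-line bound. We also do not reprove Pinsker's inequality along the way: our estimate would bound the $L^1$ distance only with twice Pinsker's constant.

## 5. Related Work

**Error bounds for HTE.** The PEHE criterion goes back to Hill (2011), and Shalit et al. (2017) bounded it by factual errors plus a distributional distance. Theorem 3.2 and the first step of our proof belong to Guo et al. (2023). Kazemi & Ester (2024) give a counterfactual error bound of the same shape for continuous treatments. Tang et al. (2025) derive a related bound through total variation and Pinsker's inequality. We know of no earlier proof of (1) that avoids Pinsker's inequality.

**One-sided entropy inequalities.** The estimate $h(u)\ge(1-u)^2/2$ on $[0,1]$ is familiar from the multiplicative Chernoff bound for the lower tail. Its integrated form, $\mathbb E_\nu[(1-r)_+^2]\le2\,\mathbb E_\nu[h(r)]$, comes from the work of Marton (1996) on concentration of measure and is the closest antecedent of our argument. See also Samson (2000, Lemma 2), Boucheron et al. (2013, Lemma 8.4), and Sason & Verdú (2016).

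**Moment bounds and linear bounds.** Proposition 3.4 is an instance of the known principle that a second moment controls the lower deviations of a nonnegative variable (Maurer, 2003). The form of Proposition 3.5, and the rearrangement that proves it, come from PAC-Bayesian theory (Catoni, 2007; McAllester, 2013).

## 6. Discussion

**Constants.** We recover the published constant, which is not optimal. Keeping the sign of $1-r$ and also using Pinsker's inequality replaces $4B^2$ by $2B^2$, because $\mathbb E_\nu[(1-r)_+]=\frac12\mathbb E_\nu|1-r|$. The original proof loses this factor of two in the absolute value. Ours uses it to dispense with Pinsker's inequality.

**Range of the Predictor.** As in Guo et al., predictors take values in $\mathcal Y$, so $\Delta^2\le4B^2$. Their proof uses this in its Equation (32). For unrestricted real-valued predictors, (1) is false (Appendix A.3), and Proposition 3.4 is the appropriate substitute.

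**Representations.** If both $f$ and $m$ depend on $\mathbf x$ only through a feature map $\phi$, our proofs apply verbatim with $\phi(\mathbf X)$ in place of $\mathbf X$. This gives Corollary 3.5 of Guo et al. for such $\phi$. Some condition on $m$ is necessary for that corollary (Appendix A.3).

## 7. Conclusion

The mutual information bound for HTE needs control of under-sampling only. Once the sign of $1-r$ is kept, an elementary pointwise estimate proves the bound on arbitrary treatment spaces with its published constants.

## A. Mathematical Proofs

### A.1. Proof of Theorem 3.2

*Proof.* We may assume that ${\rm MI}(\mathbf X;T)$ is finite, so that $r$ exists and $\epsilon_{\rm F}[f]=\mathbb E_\nu[r\Delta^2]$.

Put $a=\Delta(\mathbf x,t)$ and $b=\Delta(\mathbf x,0)$ in the identity

$$\pi(1-\pi)(a-b)^2=\pi a^2+(1-\pi)b^2-\big(\pi a+(1-\pi)b\big)^2.$$

Drop the last square and integrate against $\mu_{\mathbf X}\otimes\mu_{T\mid T\ne0}$. Since $\mu_T=\pi\mu_{T\mid T\ne0}+(1-\pi)\delta_0$, where $\delta_0$ is the point mass at $0$, we get

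$$\pi(1-\pi)\,\epsilon_{\rm PEHE}[f]\le\mathbb E_\nu[\Delta^2].\tag{3}$$

Next, for all $u\ge0$,

$$1-u\le\sqrt{2h(u)}.\tag{4}$$

Indeed, the left side is nonpositive for $u\ge1$, and for $u<1$,

$$h(u)=\int_u^1(-\log s)\,{\rm d}s\ge\int_u^1(1-s)\,{\rm d}s=\tfrac12(1-u)^2.$$

Use (3), then (4) with $0\le\Delta^2\le4B^2$, and then $\mathbb E\sqrt Z\le\sqrt{\mathbb EZ}$ with (2):

$$
\pi(1-\pi)\,\epsilon_{\rm PEHE}[f]-\epsilon_{\rm F}[f]
\le\mathbb E_\nu[\Delta^2(1-r)]
\le4B^2\,\mathbb E_\nu\sqrt{2h(r)}
\le4B^2\sqrt{2\,{\rm MI}(\mathbf X;T)}.\qquad\square
$$

### A.2. Proofs of Propositions 3.4 and 3.5

*Proof.* Again we may assume that the mutual information is finite. Neither (3) nor (4) uses boundedness, and (4) gives $\Delta^2\le r\Delta^2+\Delta^2\sqrt{2h(r)}$. All terms are nonnegative, so

$$\mathbb E_\nu[\Delta^2]\le\epsilon_{\rm F}[f]+\mathbb E_\nu\big[\Delta^2\sqrt{2h(r)}\big].\tag{5}$$

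By Cauchy–Schwarz, the last term is at most $\sqrt{2\,\mathbb E_\nu[\Delta^4]\,{\rm MI}(\mathbf X;T)}$. With (3), this proves Proposition 3.4.

If $\Delta^2\le4B^2$, the arithmetic–geometric mean inequality gives

$$\Delta^2\sqrt{2h(r)}\le\alpha h(r)+\frac{\Delta^4}{2\alpha}\le\alpha h(r)+\frac{2B^2}{\alpha}\Delta^2.$$

Substituting in (5) yields $(1-2B^2/\alpha)\,\mathbb E_\nu[\Delta^2]\le\epsilon_{\rm F}[f]+\alpha\,{\rm MI}(\mathbf X;T)$. With (3), this proves Proposition 3.5. □

### A.3. Examples for Section 6

Let $\mathcal X=\mathcal T=\{0,1\}$, let $\mathbf X$ be uniform, and let $\mathbb P[T\ne\mathbf X\mid\mathbf X]=1/8$. Then $\pi=1/2$ and the mutual information is finite. Strong ignorability holds whenever the potential outcomes are functions of $\mathbf X$. If $\Delta(\mathbf x,t)=c\,\mathbf 1\{t\ne\mathbf x\}$, then

$$\pi(1-\pi)\,\epsilon_{\rm PEHE}[f]-\epsilon_{\rm F}[f]=\frac{c^2}4-\frac{c^2}8=\frac{c^2}8.$$

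First take $Y_t=0$ and $f=c\,\mathbf 1\{t\ne\mathbf x\}$. For fixed $B$ and large $c$, inequality (1) fails, so the range of $f$ must be restricted.

Next take $Y_t=B\,\mathbf 1\{t\ne\mathbf X\}$, $f=0$, and a constant feature map $\phi$. The difference above is $B^2/8>0$, while ${\rm MI}(\phi(\mathbf X);T)=0$. So for the bound with $\phi(\mathbf X)$ in place of $\mathbf X$, it is not enough that $f$ alone factors through $\phi$.
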